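\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\be}{\mathbf e}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\Int}{\mathrm{INT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\EXP}{\mathsf{EXPTIME}}

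\title[The complexity of finite quasi-copula interpolation]
{The complexity of finite interpolation by $k$-increasing quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how hard it is to decide whether finitely many rational values are
attained by a $k$-increasing $d$-quasi-copula, when $d$ is part of the input.
The problem is solvable in polynomial time for quasi-copulas ($k=1$) and is
$\NP$-complete for copulas ($k=d$). We prove that it is $\EXP$-complete for
every fixed $k\geq2$, for $k=d-1$, and for every polynomial-time computable
choice of $k$ with $2\leq k\leq d-1$ for all large $d$. In these cases no
polynomial-time algorithm exists. For the same orders, we construct infeasible
data of size polynomial in $m$ for which every certificate of
Omladi\v{c}--Stopar type needs at least $2^m/m$ boxes and has total multiplicity
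at least $2^{2^{m-1}}$. We also deduce that the existence of a submodular
extension of a partial set function is $\EXP$-complete.
\end{abstract}

\maketitle

\section{Introduction}

Let $E=\{\bx_1,\ldots,\bx_n\}\subseteq[0,1]^d$ and $k\in\{1,\ldots,d\}$. The
interpolation problem of order $k$ is to decide whether some $k$-increasing
$d$-quasi-copula $Q$ satisfies
\begin{equation}\label{eq:problem}
 a_j\leq Q(\bx_j)\leq b_j,\qquad j=1,\ldots,n,
\end{equation}
for given numbers $a_j\leq b_j$. The data are exact if $a_j=b_j=:q_j$ for all
$j$. As $k$ grows from $1$ to $d$, the admissible functions form a decreasing
chain of classes that leads from quasi-copulas to copulas; see \cite{AMD}.

The two ends of this chain have received the most attention. Quasi-copulas with
prescribed values have explicit extremal bounds \cite[Theorem~3.1]{LP}. For
copulas, linear programming was applied to trivariate data in \cite{DDFU}, and
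Omladi\v{c} and Stopar \cite{OS20,OS22} characterized the existence of a copula
between two bounds by inequalities indexed by formal combinations of boxes.
The corresponding question for $k$-increasing functions was treated in
\cite{KKM}. Omladi\v{c}, Vuk, and Zalar \cite{OVZ} recently gave a finite
criterion for \eqref{eq:problem} for every $k$ and every $E$. For $k\geq2$ it
rests on a linear program on the grid generated by $E$, which can have $(n+2)^d$
nodes. They propose looking for algorithms that produce only the dual
certificates needed for the data at hand.

We ask how the difficulty of \eqref{eq:problem} depends on the order $k$ when
the dimension is part of the input. For $k=1$, it is enough to check $O(n^2)$
explicit inequalities \cite[Proposition~3.2]{OVZ}. For $k=d$, a feasible problem
has a solution supported on polynomially many cells, and the problem is
$\NP$-complete, essentially by the work of Pitowsky \cite{Pit}. Thus the full
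grid need not be written down at either end of the chain, and one might expect
the same in between.

The answer is different. For rational data, the classification is
\[
\begin{array}{c|c|c}
 k=1 & 2\leq k\leq d-1 & k=d\\ \hline
 \text{polynomial time} & \EXP\text{-complete} & \NP\text{-complete}.
\end{array}
\]
The middle entry is Theorem~\ref{thm:main}. It holds for exact data, and
separately for every polynomial-time computable rule that assigns to each large
$d$ an order in the indicated range. In particular, it holds for $k=2$ and for
$k=d-1$. Polynomial-time algorithms are therefore excluded for these orders
without any unproved hypothesis.

The same construction limits how short the certificates of \cite{OVZ} can be.
For the same orders, Theorem~\ref{thm:certificates} gives infeasible data of
size polynomial in $m$ whose certificates all contain at least $2^m/m$ boxes,
even if nonelementary boxes are allowed. The total multiplicity of each
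certificate is doubly exponential in $m$.

The case $k=2$ is related to the extension of partial set functions.
Seshadhri and Vondr\'ak \cite{SV} used Farkas' lemma to describe certificates
for the nonexistence of a submodular extension. Bhaskar and Kumar \cite{BK} gave
algorithms for special cases and left the general complexity unresolved.
Corollary~\ref{cor:submodular} shows that this problem is $\EXP$-complete.
The recent lower bounds for testing submodularity \cite{PY} concern a different
model, in which a total function is accessed by queries.

Our proofs use one mechanism repeatedly. A few prescribed values can force a sum
of exponentially many nonnegative volumes to vanish, and hence impose
exponentially many linear equations. We arrange these equations so that they
simulate an alternating Turing machine. Three ingredients have earlier models.
Expressing logical implications by linear inequalities goes back to \cite{DLR}.
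Representing linear systems by line sums of an array is an idea of De Loera and
Onn \cite{DO}. Deriving large dual coefficients from nearly feasible data follows
Cibulka, Matou\v{s}ek, and Pat\'ak \cite[Corollary~5.2]{CMP}, who considered
univariate $3$-monotone interpolation.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} introduces mass arrays and treats the orders $1$ and
$d$. Section~\ref{sec:systems} describes the hard problem from which we reduce.
Sections~\ref{sec:two} and~\ref{sec:codim} encode it in the orders $2$ and $d-1$,
respectively. Section~\ref{sec:main} passes to the other orders and proves the
two main theorems.

\section{Preliminaries}\label{sec:prelim}

We assume $d\geq2$, write $[d]=\{1,\ldots,d\}$, and order products of chains
coordinatewise. The unit vectors are $\be_j$, the constant vectors are $\zero$
and $\one$, and $|\by|$ is the number of ones in a binary vector $\by$.
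Monotonicity is always meant in the weak sense.

\subsection{Quasi-copulas and the finite criterion}

A \emph{$k$-box} $B\subseteq[0,1]^d$ is a product of $k$ nondegenerate closed
intervals and $d-k$ singletons, in any order. At a vertex $\bz$ of $B$, put
$m_B(\bz)=(-1)^l$, where $l$ counts the nondegenerate intervals in which $\bz$
takes the lower endpoint. Put $m_B=0$ elsewhere. A function $Q$ is
\emph{$k$-increasing} if the volume $\sum_{\bz}m_B(\bz)Q(\bz)$ of every $k$-box
is nonnegative.

A \emph{quasi-copula} is an increasing function $Q\colon[0,1]^d\to[0,1]$ that is
$1$-Lipschitz in each variable, vanishes when some coordinate is zero, and has
uniform margins, that is, $Q(1,\ldots,1,t,1,\ldots,1)=t$. A \emph{copula} is a
$d$-increasing quasi-copula.

Let $\cD_E$ be the smallest product set containing $E\cup\{\zero,\one\}$. Put
\[
 d_+(\bu,\bx)=\sum_i\max\{u_i-x_i,0\},\quad
 W_d(\bu)=\max\Bigl\{0,\sum_iu_i-d+1\Bigr\},\quad
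 M_d(\bu)=\min_iu_i .
\]
By \cite[Proposition~3.1]{OVZ}, exact data are attained by a quasi-copula if and
only if
\begin{equation}\label{eq:compatible}
 W_d(\bx_j)\leq q_j\leq M_d(\bx_j),\qquad
 q_i-q_j\leq d_+(\bx_i,\bx_j),\qquad i,j\in[n].
\end{equation}
Such data are called \emph{quasi-copula compatible}. Their envelopes on $\cD_E$
are
\begin{equation}\label{eq:envelopes}
\begin{aligned}
 A_E(\bu)&=\max\bigl\{W_d(\bu),\ \max_j\,[q_j-d_+(\bx_j,\bu)]\bigr\},\\
 B_E(\bu)&=\min\bigl\{M_d(\bu),\ \min_j\,[q_j+d_+(\bu,\bx_j)]\bigr\}.
\end{aligned}
\end{equation}
For a formal nonnegative combination $R=\bigsqcup_{i=1}^N\lambda_iB_i$ of
$k$-boxes with vertices in $\cD_E$, set $m_R=\sum_i\lambda_im_{B_i}$ and
\[
 L_k(R)=\sum_{m_R(\bz)>0}m_R(\bz)B_E(\bz)+\sum_{m_R(\bz)<0}m_R(\bz)A_E(\bz).
\]
We call $R$ a \emph{certificate} if the $\lambda_i$ are integers and $L_k(R)<0$.
For $k\geq2$, compatible data have no $k$-increasing interpolant on $\cD_E$ if
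and only if a certificate exists \cite[Theorem~5.4]{OVZ}. That theorem uses
elementary boxes, whose sides join consecutive grid values. Every other box
splits into elementary ones, so our definition only allows shorter descriptions
of the same certificates.

\subsection{Mass arrays}

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be a product of nonempty finite
chains. Its elements are called \emph{cells}. A \emph{mass array} is a function
$\mu\colon\Omega\to\mathbb R$, and its cumulative function is
\[
 F_\mu(\bx)=\sum_{\bx'\leq\bx}\mu(\bx').
\]
Given a cell $\bx$ and a set $J\subseteq[d]$ with $|J|=k$, the corresponding
\emph{$k$-sum} is the sum of $\mu(\bx')$ over all $\bx'\leq\bx$ such that
$x_i'=x_i$ for $i\in J$. We call $\mu$ \emph{$k$-positive} if all its $k$-sums are
nonnegative. Thus $(d-1)$-positivity says that the partial sums along every
coordinate line, taken from its first cell, are nonnegative.

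Every $(k-1)$-sum is a sum of $k$-sums. Hence a $k$-positive array is
$j$-positive for $0\leq j\leq k$. In particular, $F_\mu$ is nonnegative and
increasing if $k\geq1$.

\begin{lemma}[Mass representation]\label{lem:mass}
Let $k\geq2$, and let each $\Omega_i$ be the chain of intervals of a partition of
$[0,1]$. A mass array $\mu$ is the array of cell volumes of a $k$-increasing
quasi-copula if and only if it is $k$-positive and, for every $i$ and
$I\in\Omega_i$, the cells with $x_i=I$ have total mass equal to the length of $I$.
\end{lemma}

\begin{proof}
If $\mu$ comes from a quasi-copula, its $k$-sums are volumes of $k$-boxes and the
stated totals are increments of the margins. This proves necessity.

Conversely, spread each mass uniformly over its cell, and let $Q$ be the
distribution function of the resulting signed measure. It vanishes when some
coordinate is zero and has uniform margins. Fix $J$ with $|J|\leq k$, and fix
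$u_i$ for $i\notin J$. The fraction of $I\in\Omega_i$ lying below $u_i$ is a
nonnegative decreasing function of $I$, hence a nonnegative combination of
indicators of initial segments. The density of $Q$ in the variables indexed by
$J$ is therefore a nonnegative combination of $|J|$-sums. So $Q$ is
$j$-increasing for all $j\leq k$. By $2$-increasingness, an increment in one
variable is largest when all other variables equal $1$. This gives the Lipschitz
condition, as in \cite[Lemma~5.1]{OVZ}.
\end{proof}

In particular, it makes no difference whether interpolants are sought on $\cD_E$
or on $[0,1]^d$.

\subsection{The decision problem}

An \emph{order function} is a function $\kappa$ with $\kappa(d)\in[d]$ that is
computable in time polynomial in $d$. It is \emph{intermediate} if
$2\leq\kappa(d)\leq d-1$ for all sufficiently large $d$. A fixed order $k$
corresponds to $\kappa(d)=\min\{k,d\}$.

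An instance of $\Int(\kappa)$ is a list of rational points of $[0,1]^d$, with all
coordinates written out, together with rational bounds $a_j\leq b_j$. Numbers are
written in binary. The question is whether a $\kappa(d)$-increasing quasi-copula
satisfies \eqref{eq:problem}. The class $\EXP$ consists of the problems
decidable in deterministic time $2^{\ell^{O(1)}}$ on inputs of length $\ell$.
Completeness refers to polynomial-time many-one reductions.

The next statement collects consequences of known results; compare \cite{Pit}
for its last part.

\begin{proposition}[The upper bound and the extreme orders]\label{prop:ends}
For every order function, $\Int(\kappa)$ belongs to $\EXP$. It is solvable in
polynomial time for $\kappa(d)=1$ and is $\NP$-complete for $\kappa(d)=d$.
\end{proposition}

\begin{proof}
In order $1$, feasibility is equivalent to the inequalities $a_i\leq M_d(\bx_i)$,
$W_d(\bx_j)\leq b_j$, and $a_i-b_j\leq d_+(\bx_i,\bx_j)$, once the intervals have
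been intersected with $[0,1]$ and found nonempty
\cite[Proposition~3.2]{OVZ}. In higher orders, Lemma~\ref{lem:mass} gives a linear
program in at most $(n+1)^d$ cell masses with at most $2^d(n+1)^d$ positivity
constraints. Since linear programs are solvable in polynomial time \cite{Sch},
the problem is in $\EXP$.

In order $d$, the masses are nonnegative and satisfy at most $2n+d(n+1)$ further
constraints. A vertex of the feasible polytope has at most that many nonzero
entries, each of polynomial size. Hence the problem is in $\NP$.

For hardness, take a graph on $[d]$ and divide $[0,1]$ into thirds, regarded as
colours. For each edge, prescribe four values of the corresponding bivariate
margin so that each of its six off-diagonal squares has mass $1/6$. If a copula
attains these values, every cell of positive mass is a proper colouring.
Conversely, given a proper $3$-colouring, put mass $1/6$ on its image under each
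permutation of the colours.
\end{proof}

\section{Array systems}\label{sec:systems}

We now describe a family of exponentially large linear programs with short
descriptions, and we prove that their feasibility is $\EXP$-hard. We then specify
what it means to encode such a program by prescribed values.

An \emph{array system} has unknown functions
\[
 X_1,\ldots,X_p\colon\{0,1\}^m\to[0,\infty)
\]
and a list of constraints of the following forms:
\begin{itemize}
\item[(S)] $X_a(\by)\leq X_b(\by)+X_c(\by)$ for all $\by$;
\item[(Z)] $X_a(\by)=0$ whenever $y_j=\tau$, where $j\in[m]$ and $\tau\in\{0,1\}$;
\item[(I)] $X_a$ does not depend on $y_j$.
\end{itemize}
In addition, for some $p_0\leq p$ and rational $v_1,\ldots,v_{p_0}\in[0,1]$, it
requires
\begin{itemize}
\item[(P)] $X_a(\zero)=v_a$ for $a=1,\ldots,p_0$.
\end{itemize}
The numbers $m$ and $p$ are given in unary. A \emph{bounded solution} is a
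solution with values in $[0,1]$.

\begin{proposition}[Hardness of array systems]\label{prop:systems}
For every language in $\EXP$, there is a polynomial-time algorithm that maps a
word to an array system with $p_0=1$ and $v_1=1$. The system has no solution if
the word belongs to the language, and it has a bounded solution otherwise.
\end{proposition}

\begin{proof}
Every language in $\EXP$ is recognized by an alternating Turing machine in
polynomial space \cite{CKS}. We may assume that the machine stays on one binary
tape of $m$ cells and has two moves, possibly equal, in every nonhalting
configuration. The accepting configurations form the smallest set containing
those with an accepting state, every existential configuration with a successor
in the set, and every universal configuration with both successors in the set.

Record the tape by its difference $\by\in\{0,1\}^m$ modulo $2$ from the initial
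tape. For every state $g$ and head position $h$, introduce an array $X_{g,h}$.
For $h\in[m]$ and $\tau\in\{0,1\}$, introduce an array $O_{h,\tau}$ required to
vanish where $y_h=\tau$.

Consider a nonhalting state $g$, a position $h$, and a value $\sigma$ of $y_h$.
Suppose that move $i\in\{1,2\}$ sets $y_h$ to $\tau_i$ and passes to
$(g_i,h_i)$. For this triple $(g,h,\sigma)$, introduce arrays $Y_i,Y_i'$ and
require
\[
 Y_i\leq X_{g_i,h_i}+O_{h,\tau_i},\qquad
 Y_i\text{ does not depend on }y_h,\qquad
 Y_i'\leq Y_i+O_{h,\sigma}.
\]
If $g$ is universal, require $X_{g,h}\leq Y_1'+Y_2'$. If $g$ is existential,
require $X_{g,h}\leq Y_i'+Y_i'$ for both $i$. For accepting $g$, require
$X_{g,h}=0$ by two constraints (Z). Finally, let (P) prescribe the value $1$ at
the initial configuration.

Let $\by^{(i)}$ be $\by$ with $y_h$ replaced by $\tau_i$. In every solution,
\begin{equation}\label{eq:successor}
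 Y_i'(\by)\leq Y_i(\by)=Y_i(\by^{(i)})\leq X_{g_i,h_i}(\by^{(i)})
 \qquad\text{if }y_h=\sigma.
\end{equation}
By induction, $X$ vanishes on all accepting configurations. Hence there is no
solution if the word is accepted.

If it is not accepted, let $X$ be the indicator of the nonaccepting
configurations, and put
\begin{equation}\label{eq:auxiliary}
 O_{h,\tau}(\by)=|y_h-\tau|,\qquad
 Y_i(\by)=X_{g_i,h_i}(\by^{(i)}),\qquad
 Y_i'=\max\{Y_i,O_{h,\sigma}\}.
\end{equation}
Then equality holds in \eqref{eq:successor}, while $Y_i'=1$ where
$y_h\neq\sigma$. This is a bounded solution.
\end{proof}

\begin{example}[A nearly solvable system]\label{ex:counter}
Take a deterministic machine that increments an $m$-bit counter from $\zero$
until it overflows to $\zero$, and then rejects. Its run has $t_0\geq2^m$ steps.
Regard its nonhalting states as universal states with two equal moves. Apply the
construction above, and use (P) to prescribe also a value $v_2$ at the final
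configuration.

By \eqref{eq:successor}, every solution satisfies $1\leq2^{t_0}v_2$. Thus there is
no solution for $v_2=0$. For $v_2=2^{-2^m}$, assign $\max\{2^{-t},v_2\}$ to the
configuration reached after $t$ steps, and assign $0$ to all other
configurations. Together with \eqref{eq:auxiliary}, this gives a bounded
solution.\hfill$\triangle$
\end{example}

A \emph{grid problem of type $(k,d)$} consists of $d$ explicitly listed finite
chains, a list of cells with prescribed values, and a positive integer $H$. A
\emph{solution} is a $k$-positive mass array $\mu$ such that $F_\mu$ takes the
prescribed values. The grid problem \emph{encodes} an array system if the
following conditions hold.
\begin{itemize}
\item[(E1)] If the system has a bounded solution, then the grid problem has a
solution of total mass at most $H$.
\item[(E2)] If the grid problem has a solution, then so does the system.
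\item[(E3)] Each prescribed value has the form $c+\sum_{a\in I}v_a$ with
$c\in\mathbb Z$ and $I\subseteq[p_0]$. The chains, the listed cells, $H$, and all
pairs $(c,I)$ are chosen independently of $v_1,\ldots,v_{p_0}$.
\end{itemize}

\section{Interpolation by \texorpdfstring{$2$}{2}-increasing functions}
\label{sec:two}

In this section we encode an array system by one $2$-increasing function on a
Boolean cube. The unknown arrays are stored in parallel faces of the cube.
Prescribed values copy them from face to face, and selected two-dimensional
squares impose the inequalities between them.

A function on a Boolean cube is \emph{supermodular} if its mixed differences in
any two distinct coordinates are nonnegative. Equivalently, its increment in any
set of coordinates is increasing in the remaining ones. We identify
$\{0,1\}^V$ with the set $2^V$ of subsets of $V$.

\begin{lemma}[Rigidity]\label{lem:rigid}
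Let $g$ be supermodular on $\{0,1\}^r$, and let $f$ be supermodular on
$2^V\times\{0,1\}^r$.
\begin{enumerate}
\item If $g(\be_j)=g(\zero)$ and $g(\one)=g(\one-\be_j)$, then $g$ does not depend
on $y_j$.
\item If $g$ agrees with an affine function at $\zero,\one,\be_1,\ldots,\be_r$,
then it equals that function.
\item If $S\subseteq S'$ and $f(S',\cdot)-f(S,\cdot)$ has the same value at
$\zero$ and at $\one$, then this difference is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
An increasing function that has equal values at the least and greatest points is
constant. This proves (1) and (3). For (2), subtract the affine function. All
increments at $\zero$ then vanish, so the remainder is increasing, and it
vanishes at $\zero$ and $\one$.
\end{proof}

\begin{proposition}[Encoding in order two]\label{prop:two}
Given an array system, one can construct in polynomial time a grid problem of
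type $(2,d_1)$, for some $d_1$, that encodes it.
\end{proposition}

\begin{proof}
The construction uses only the description of the system. Alongside it, we
describe the \emph{intended} functions obtained from a bounded solution $X$,
whenever one exists.

\smallskip
\emph{Step 1: inequalities between supermodular functions.}
Put $r=m+2$. For $\by\in\{0,1\}^r$, let
\[
 \widetilde X_a(\by)=X_a(y_1,\ldots,y_m)\,y_{m+1}(1-y_{m+2}).
\]
This function vanishes at $\zero$, $\one$, $\be_j$, and $\one-\be_j$ for $j\leq m$.
Introduce the following unknown supermodular functions on $\{0,1\}^r$, each
required to take its intended value at the indicated points.
\begin{itemize}
\item A function $U_0$, intended to be $0$, and for every constraint (Z) a
function $O$, intended to be $|y_j-\tau|$. They are prescribed at
$\zero,\one,\be_1,\ldots,\be_r$.
\item Functions $P$ and $G_a$, $a\in[p]$, intended to be $|\by|(|\by|-1)$ and
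$P+\widetilde X_a$. They are prescribed at $\zero$ and $\one$. In addition, we
prescribe $P(\be_{m+1})=0$ and $G_a(\be_{m+1})=v_a$ for $a\leq p_0$.
\item For every constraint (I), functions $P'$ and $G'$, intended to be
$P(\by-y_j\be_j)$ and $P'+\widetilde X_a$. They are prescribed at
$\zero,\one,\be_j,\one-\be_j$.
\end{itemize}
All these values are known without knowing $X$. Impose the pointwise inequalities
\begin{equation}\label{eq:four}
\begin{aligned}
 G_a+U_0&\geq P+U_0 &&\text{for every }a,\\
 G_b+G_c&\geq G_a+P &&\text{for (S)},\\
 P+O&\geq G_a+U_0 &&\text{for (Z)},\\
 G_a+P'&\geq G'+P,\quad G'+P\geq G_a+P' &&\text{for (I)}.
\end{aligned}
\end{equation}

The intended functions satisfy \eqref{eq:four} and take values in $[0,r^2]$. They
are supermodular, because the mixed differences of $P$ equal $2$ and those of
$\widetilde X_a$ are at least $-2$. For $G'$, the differences involving $y_j$
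vanish by (I).

Conversely, consider any supermodular functions with the prescribed values that
satisfy \eqref{eq:four}. By Lemma~\ref{lem:rigid}, we have $U_0=0$ and
$O=|y_j-\tau|$, and $P',G'$ do not depend on the relevant $y_j$. Hence the
restrictions of $G_a-P$ to the face $(y_{m+1},y_{m+2})=(1,0)$ solve the array
system.

\smallskip
\emph{Step 2: ordering the terms.}
Let $N$ be four times the number of inequalities in \eqref{eq:four}. List the
occurrences of the unknowns as $U_1,\ldots,U_N$, so that the $i$-th inequality is
\[
 U_{4i-3}+U_{4i}\geq U_{4i-2}+U_{4i-1}.
\]
For $-N\leq t<0$ and for $N<t\leq2N$, let $U_t$ be a further occurrence of $U_0$.
Let $\mathcal E$ consist of the quadruples $(4i-3,4i-2,4i-1,4i)$, together with
\begin{equation}\label{eq:ties}
 (t-t',\,0,\,t,\,t')\qquad\text{and}\qquad(t,\,t',\,N+1,\,N+1+t'-t)
\end{equation}
whenever $1\leq t<t'\leq N$ and $U_t,U_{t'}$ are occurrences of the same unknown.
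Each $(t_1,t_2,t_3,t_4)\in\mathcal E$ satisfies
\begin{equation}\label{eq:balanced}
 t_1<t_2<t_3<t_4,\qquad t_1+t_4=t_2+t_3,
\end{equation}
and the intended functions satisfy $U_{t_1}+U_{t_4}\geq U_{t_2}+U_{t_3}$.

\smallskip
\emph{Step 3: a single function.}
Let $V$ consist of the integers $-N,\ldots,2N$ and three new elements
$\rho_e,\alpha_e,\beta_e$ for each $e\in\mathcal E$. Give each singleton $\{t\}$
the label $t$. For $e=(t_1,t_2,t_3,t_4)$, give the four \emph{corners}
\[
 \{\rho_e\},\qquad\{\rho_e,\alpha_e\},\qquad\{\rho_e,\beta_e\},\qquad
 \{\rho_e,\alpha_e,\beta_e\}
\]
the labels $t_1,t_2,t_3,t_4$, respectively. For $S\subseteq V$, let $\ell(S)$ be
the largest label of a labelled subset of $S$, or $-N$ if there is none. The
function $\ell$ is increasing. If $C$ is a corner with label $t$, then
\begin{equation}\label{eq:labels}
 \ell(C)=\ell(C\cup\{t\})=\ell(\{t\})=t.
\end{equation}

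Put $\psi(S)=|S|(|S|-1)+1$ if $S$ is a two-element corner, and
$\psi(S)=|S|(|S|-1)$ otherwise. Two distinct two-element corners intersect only
if they belong to the same quadruple. Therefore the mixed difference of $\psi$ is
$0$ on the square formed by the corners of a quadruple, and it is at least $1$ on
every other square of $2^V$.

With $K=2r^2$ and $K'=7NKr$, the intended function is
\begin{equation}\label{eq:f}
 f(S,\by)=U_{\ell(S)}(\by)+K\ell(S)|\by|+K'\psi(S).
\end{equation}
We check its mixed differences. Those in two coordinates of $\by$ are nonnegative
by Step~1. A difference in one element of $V$ and one coordinate of $\by$ is zero
if $\ell$ does not change, and is at least $K-2r^2=0$ otherwise. For a difference
in two elements of $V$, the first two terms of \eqref{eq:f} contribute at least
$-2(r^2+3NKr)\geq-K'$. The last term compensates for this unless the square
belongs to a quadruple. In that case, by \eqref{eq:balanced}, the difference
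equals
\[
 U_{t_1}(\by)+U_{t_4}(\by)-U_{t_2}(\by)-U_{t_3}(\by)\geq0.
\]
Thus $f$ is supermodular.

We prescribe the value \eqref{eq:f} at $(\{t\},\by)$ whenever $U_t$ is prescribed
at $\by$. We also prescribe it at $(C,\by)$ and $(C\cup\{t\},\by)$ for every
corner $C$ with label $t$ and $\by\in\{\zero,\one\}$. There are polynomially many
such values, and they are known without knowing $X$.

\smallskip
\emph{Step 4: recovering a solution.}
Let $f$ now be any supermodular function with these values, and put
\[
 \widehat U_t(\by)=f(\{t\},\by)-Kt|\by|-K'\psi(\{t\}).
\]
This function is supermodular and has the values prescribed for $U_t$. Let $C$ be
a corner with label $t$. In view of \eqref{eq:labels}, Lemma~\ref{lem:rigid}(3)
applies to both inclusions $\{t\}\subseteq C\cup\{t\}\supseteq C$. It gives
\[
 f(C,\by)=\widehat U_t(\by)+Kt|\by|+K'\psi(C)\qquad\text{for all }\by.
\]
Supermodularity on the square of a quadruple therefore yields
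\[
 \widehat U_{t_1}+\widehat U_{t_4}\geq\widehat U_{t_2}+\widehat U_{t_3}.
\]
By Lemma~\ref{lem:rigid}(2), $\widehat U_t=0$ for $t\notin[N]$. The two quadruples
\eqref{eq:ties} then give $\widehat U_{t'}\geq\widehat U_t$ and
$\widehat U_t\geq\widehat U_{t'}$. Hence all occurrences of an unknown receive the
same function, and \eqref{eq:four} holds. By Step~1, the array system has a
solution.

Finally, let $K''$ be an integer at least twice the bound
$r^2+2NKr+K'|V|^2$ for the intended $|f|$. Add the affine function
$K''(1+|S|+|\by|)$ to \eqref{eq:f} and to the prescribed values. The intended
function becomes nonnegative and increasing. On a product of two-element chains,
the $2$-sums of $\mu$ are values, increments, and mixed differences of $F_\mu$,
and every mixed difference occurs. So $\mu$ is $2$-positive if and only if $F_\mu$
is nonnegative, increasing, and supermodular. Conditions (E1)--(E3) follow, with
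$d_1=|V|+r$ and $H=K''(d_1+2)$.
\end{proof}

\begin{corollary}[Partial set functions]\label{cor:submodular}
Given a finite set, a list of its subsets, and an integer for each listed subset,
it is $\EXP$-complete to decide whether these values extend to a supermodular set
function. The same holds for submodular functions, and both statements remain
true if the integers are written in unary.
\end{corollary}

\begin{proof}
The problem is a linear program of exponential size. For hardness, combine
Propositions~\ref{prop:systems} and~\ref{prop:two}, and recall that $\EXP$ is
closed under complementation. Step~4 above uses only supermodularity, and all
prescribed integers are polynomially bounded. Changing signs gives the submodular
case.
\end{proof}

\section{Interpolation by \texorpdfstring{$(d-1)$}{(d-1)}-increasing functions}
\label{sec:codim}

In order $d-1$, the constraints concern partial sums along lines, and we use
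lines of total mass zero as equations. Two obstacles have to be overcome. First,
a $(d-1)$-box has exponentially many vertices. We force the cumulative function
to vanish at all but polynomially many vertices of the boxes we use. Second, the
remaining values involve sums of the unknown arrays. Four additional bits make
these sums independent of the solution.

\subsection{Equations along lines}

Fix an array system. Put $r=m+4$, and write
$\bw=(\by,\boldsymbol\beta)\in\{0,1\}^m\times\{0,1\}^4$. We introduce nonnegative
arrays $T_1,\ldots,T_{p'}$ on $\{0,1\}^r$. The first $p$ correspond to
$X_1,\ldots,X_p$. They are followed by four consecutive arrays
$T_i,\ldots,T_{i+3}$ for each constraint (S), and by four last arrays, also
denoted by $D_1,\ldots,D_4$. The equations are
\begin{equation}\label{eq:lines}
\begin{aligned}
 &T_b=T_i,\quad T_c=T_{i+1},\quad T_a=T_{i+2},\quad
 T_i+T_{i+1}=T_{i+2}+T_{i+3} &&\text{for (S)},\\
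 &T_a=D_1+D_2+D_3+D_4\quad\text{where }y_j=\tau &&\text{for (Z)},\\
 &T_a|_{y_j=0}=T_a|_{y_j=1} &&\text{for (I)},\\
 &D_l=0\quad\text{where }\beta_l=0 &&\text{for }l\in[4].
\end{aligned}
\end{equation}
If $T$ is a nonnegative solution, the restrictions of $T_1,\ldots,T_p$ to
$\boldsymbol\beta=\zero$ satisfy (S), (Z), and (I).

Conversely, suppose that $X$ has values in $[0,1]$ and satisfies (S), (Z), and
(I). For each constraint (S), define $X_i,\ldots,X_{i+3}$ to be $X_b$, $X_c$,
$X_a$, and $X_b+X_c-X_a$. Then
\begin{equation}\label{eq:TX}
 T^X_a(\bw)=2|\boldsymbol\beta|+(-1)^{|\boldsymbol\beta|}X_a(\by)
 \quad(a\leq p'-4),\qquad D^X_l(\bw)=2\beta_l
\end{equation}
is a solution of \eqref{eq:lines} with values in $[0,10]$. The choice $X=0$ is
always allowed here and gives an explicit solution $T^0$. If a face
$\Phi\subseteq\{0,1\}^r$ fixes at most three coordinates, then some $\beta_l$ is
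free on it, and hence
\begin{equation}\label{eq:invisible}
 \sum_{\bw\in\Phi}T_a^X(\bw)=\sum_{\bw\in\Phi}T_a^0(\bw),\qquad a\in[p'].
\end{equation}

Regard $T$ as one function of $\bz=(a,\bw)\in[p']\times\{0,1\}^r$, and number the
equations \eqref{eq:lines} by $e\in[M]$. Note that $M\geq4$. Equation $e$ is
described by a coordinate direction $i(e)$ of $\bz$ and signs
$\varepsilon_e(\bz)\in\{-1,0,1\}$. It says that the sum of $\varepsilon_eT$ along
every line in direction $i(e)$ is zero. The direction is that of $y_j$ for (I) and
that of $a$ otherwise. Terms on the left receive the sign $1$ and terms on the
right the sign $-1$. By our ordering of the arrays, the following properties hold.
\begin{itemize}
\item[(L1)] On each line in direction $i(e)$, all positive signs precede all
negative signs.
\item[(L2)] The sign $\varepsilon_e(a,\bw)$ depends only on $a$ and on one bit
$w_{j(e)}$.
\end{itemize}

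\subsection{The mass construction}

We use two further coordinates to make a signed copy $\varepsilon_eT$ of $T$ for
each equation.

\begin{proposition}[Encoding in order $d-1$]\label{prop:codim}
Given an array system, one can construct in polynomial time a grid problem of
type $(d_2-1,d_2)$ that encodes it, where $d_2=m+7$.
\end{proposition}

\begin{proof}
\emph{Step 1: the cells and their masses.}
Add a new least element $*$ to each coordinate chain of $\bz$. The cells are
\[
 (\bu,\bz)=(\bu,a,\bw)\in[2M]^2\times\{*,1,\ldots,p'\}\times\{*,0,1\}^r .
\]
Call $\bz$ \emph{inner} if it has no entry $*$. Put
\[
 \bt=(2M,2M),\qquad \bc_e=(2e,\,2M+2-2e),\qquad \Gamma_e=\bc_e-\{0,1\}^2 .
\]
For inner $\bz$, let $\cU(\bz)\subseteq[2M]^2$ be the upward closed set generated
by $\bt$, by $\bc_e$ for each $e$ with $\varepsilon_e(\bz)=1$, and by both
$\bc_e-(1,0)$ and $\bc_e-(0,1)$ for each $e$ with $\varepsilon_e(\bz)=-1$. Let
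$\chi(\cdot,\bz)$ be its indicator, extended by zero outside $[2M]^2$, and set
\[
 \theta(\bu,\bz)=\sum_{\boldsymbol\delta\in\{0,1\}^2}
 (-1)^{|\boldsymbol\delta|}\chi(\bu-\boldsymbol\delta,\bz)\in\{-1,0,1\}.
\]
The only generators that can lie below $\bc_e$ are those belonging to $e$.
Consequently, for $\bu\in\Gamma_e$ the value $\chi(\bu,\bz)$ depends on $\bz$ only
through $\varepsilon_e(\bz)$, and
\begin{equation}\label{eq:theta}
 \theta(\bc_e,\bz)=\varepsilon_e(\bz).
\end{equation}

For $X$ as in \eqref{eq:TX}, define a mass array $\mu^X$ as follows.
\begin{itemize}
\item If $\bz$ is inner, put $\mu^X(\bu,\bz)=\theta(\bu,\bz)T^X(\bz)$.
\item If $\bz$ has exactly one entry $*$, in direction $i$, put $\mu^X(\bu,\bz)=0$
when $(\bu,i)=(\bc_e,i(e))$ for some $e$, and $\mu^X(\bu,\bz)=10p'$ otherwise.
\item If $\bz$ has at least two entries $*$, put $\mu^X(\bu,\bz)=0$.
\end{itemize}

This array is $(d_2-1)$-positive. Indeed, a line without inner cells carries only
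nonnegative masses. A partial sum in a direction of $\bu$, at an inner $\bz$, is
$T^X(\bz)$ times an increment of $\chi(\cdot,\bz)$, so it is nonnegative. Every
remaining line runs in a direction of $\bz$ and consists of one cell with an entry
$*$, followed by at most $p'$ inner cells. If its first mass is $10p'$, its partial
sums are nonnegative because $0\leq T^X\leq10$. Otherwise it lies at $\bu=\bc_e$
and has direction $i(e)$. Its total is then zero by \eqref{eq:theta} and equation
$e$, and its partial sums are nonnegative by (L1).

\smallskip
\emph{Step 2: the prescribed values.}
Let $\Gamma=\{\bt\}\cup\bigcup_e\Gamma_e$. The cumulative function of $\mu^X$ is
\begin{equation}\label{eq:FX}
 F^X(\bu,\bz)=\sum_{\substack{\bz'\leq\bz\\ \bz'\text{ inner}}}
 \chi(\bu,\bz')T^X(\bz')+10p'\,\nu(\bu,\bz),
\end{equation}
where $\nu(\bu,\bz)$ counts the noninner cells of nonzero mass below $(\bu,\bz)$.
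We prescribe two families of values.
\begin{itemize}
\item[(a)] The value $F^0(\bu,a,\bw)$, whenever $\bu\in\Gamma$, $a$ is arbitrary,
and at most two entries of $\bw$ differ from $1$.
\item[(b)] A value at $(\bt,a,\bw)$, whenever $a\leq p_0$ (including $a=*$) and
$\bw\in\{*,0\}^r$ has at most one entry $*$. This value is $F^0(\bt,a,\bw)$,
increased by $v_1+\cdots+v_a$ if $a\neq*$ and $\bw=\zero$.
\end{itemize}
The two families of cells are disjoint and have polynomial size. The values $F^0$
are integers. They are computable in polynomial time: the summand in
\eqref{eq:FX} depends only on the array index and at most five bits, and $\nu$ is
a sum of polynomially many products of interval lengths. Let $H$ be $10p'$ times
the number of cells. Then (E3) holds.

Let $X$ be a bounded solution. At a cell of family (a), property (L2) splits the
sum in \eqref{eq:FX} into sums of arrays $T^X_{a'}$ over faces with at most three
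fixed coordinates. By \eqref{eq:invisible}, $F^X=F^0$ there. The function $F^X$
also has the values (b), because $T^X_a(\zero)=v_a$ and $T^0_a(\zero)=0$ for
$a\in[p_0]$. This proves (E1).

\smallskip
\emph{Step 3: the sums determined by the data.}
Let $\mu$ be any solution of the grid problem. Family (a) prescribes the value $0$
at each cell with two entries $*$ in $\bw$ and all other coordinates maximal.
Since $F_\mu$ is nonnegative and increasing,
\begin{equation}\label{eq:vanish}
 F_\mu(\bu,a,\bw)=0=F^0(\bu,a,\bw)
 \quad\text{if $\bw$ has at least two entries }*.
\end{equation}
Consider a set of cells
\begin{equation}\label{eq:visible}
 \{\bu':\bu'\leq\bu\}\times I_0\times I_1\times\cdots\times I_r,
 \qquad \bu\in\Gamma,
\end{equation}
where each $I_l$ is an interval of its chain and $I_l=\{0,1\}$ for all but at most
one $l\in[r]$. Expand its mass in values of $F_\mu$ by inclusion--exclusion. A
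factor $\{0,1\}$ contributes the entries $1$ and $*$. Hence every term is covered
by (a) or by \eqref{eq:vanish}, and $\mu$ and $\mu^0$ give the set
\eqref{eq:visible} the same mass. Taking differences over $\Gamma_e$, we see that
this remains true if the first factor is replaced by $\{\bc_e\}$.

\smallskip
\emph{Step 4: recovering a solution.}
For inner $\bz$, put
\[
 G(\bu,\bz)=\sum_{\bu'\leq\bu}\mu(\bu',\bz),\qquad T(\bz)=G(\bt,\bz).
\]
The increments of $G$ in $\bu$ are partial sums along lines. Therefore
$0\leq G(\bu,\bz)\leq T(\bz)$.

Fix $e$, $\bu\in\Gamma_e$, $a\in[p']$, and $\tau\in\{0,1\}$. On the set of inner
$\bz=(a,\bw)$ with $w_{j(e)}=\tau$, the value $\chi(\bu,\bz)$ is constant. If it is
$0$, then by Step~3 the sum of $G(\bu,\bz)$ over this set is the same as for
$\mu^0$, namely zero. If it is $1$, the same is true of $T(\bz)-G(\bu,\bz)$. In
either case the summands are nonnegative, so all of them vanish. Thus
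$G(\bu,\bz)=\chi(\bu,\bz)T(\bz)$ on $\Gamma_e$, and \eqref{eq:theta} gives
\begin{equation}\label{eq:copy}
 \mu(\bc_e,\bz)=\varepsilon_e(\bz)T(\bz)\qquad\text{for every inner }\bz.
\end{equation}

Next, consider the lines at $\bu=\bc_e$ in direction $i(e)$ that contain inner
cells. On each of them, the first mass and the total mass are nonnegative. By
Step~3, the sum of the first masses and the sum of the total masses are the same
as for $\mu^0$, so both are zero. Every such line therefore has first mass zero and
total mass zero. By \eqref{eq:copy}, $T$ satisfies equation $e$. Hence $T$ is a
nonnegative solution of \eqref{eq:lines}.

Finally, for $a\in[p_0]$, inclusion--exclusion expresses $T(a,\zero)$ through the
values (b) and \eqref{eq:vanish}. These are also cumulative values of the array
obtained from $\mu^0$ by adding the mass $v_b$ at $(\bt,b,\zero)$ for each
$b\in[p_0]$. It follows that $T(a,\zero)=T^0_a(\zero)+v_a=v_a$. The restriction of
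$T_1,\ldots,T_p$ to $\boldsymbol\beta=\zero$ thus solves the array system, which
proves (E2).
\end{proof}

\section{Intermediate orders and infeasibility certificates}\label{sec:main}

It remains to change the order and the dimension of an encoding, and to make its
margins uniform. After these two steps we prove the completeness theorem and
apply the reduction to the system of Example~\ref{ex:counter}.

\subsection{Completeness}

\begin{lemma}[Change of type]\label{lem:lift}
Let $k\geq k_0\geq2$ and $d-k\geq d_0-k_0$. An encoding of type $(k_0,d_0)$ can be
transformed into an encoding of type $(k,d)$ of the same array system, in time
polynomial in its size and in $d$.
\end{lemma}

\begin{proof}
Appending a one-element chain does not change the solutions, since the new
$k$-sums are old $(k-1)$-sums. It is therefore enough to pass from $(k_0,d_0)$ to
$(k_0+t,d_0+t)$, where $t=k-k_0$.

Add $t$ chains $\{0,1\}$, written first. Put $\Lambda=2^{d_0}H$, and let $N(\bx)$ be
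the number of old cells $\bx'\leq\bx$. Replace each condition $F(\bx)=q$ by
\[
 F(\one,\bx)=q+t\Lambda N(\bx),\qquad
 F(\one-\be_i,\bx)=\Lambda N(\bx),\quad i\in[t].
\]
Also require $F(\one-\be_i-\be_j,\bx_{\max})=0$ for $i\neq j$, where $\bx_{\max}$ is
the greatest old cell. Replace $H$ by $H+t\Lambda N(\bx_{\max})$. Condition (E3) is
preserved.

Let $\mu$ be an old solution of total mass at most the old $H$. Then
$0\leq F_\mu\leq H$, so $|\mu|\leq\Lambda$. Put $\mu'(\one,\bx)=\mu(\bx)$ and
$\mu'(\one-\be_i,\bx)=\Lambda$, and let $\mu'$ vanish elsewhere. This array has the
required values and total mass. A $(k_0+t)$-sum that fixes all new coordinates is
a $k_0$-sum of $\mu$ or a sum of nonnegative masses. If it does not fix the new
coordinate $i$, then together with any cell $(\one,\bx)$ it contains
$(\one-\be_i,\bx)$, and it is again nonnegative. This proves (E1).

Conversely, let $\mu'$ be a new solution. The array $\mu=\mu'(\one,\cdot)$ is
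$k_0$-positive. By monotonicity, $F_{\mu'}$ vanishes whenever two new coordinates
are zero. Inclusion--exclusion thus reduces to
\[
 F_\mu(\bx)=F_{\mu'}(\one,\bx)-\sum_{i=1}^tF_{\mu'}(\one-\be_i,\bx).
\]
Hence $\mu$ is an old solution, and (E2) follows.
\end{proof}

\begin{lemma}[Uniform margins]\label{lem:margins}
Consider a grid problem of type $(k,d)$ with $k\geq2$ and chains
$[s_1],\ldots,[s_d]$. Put $s=s_1+\cdots+s_d$, and replace each condition
$F(\bx)=q$ by
\begin{equation}\label{eq:scaled}
 Q(\bx/s)=\frac{q}{Hs}.
\end{equation}
If the grid problem has a solution of total mass at most $H$, then some
$k$-increasing quasi-copula satisfies \eqref{eq:scaled}. If such a quasi-copula
exists, then the grid problem has a solution.
\end{lemma}

\begin{proof}
Identify $l\in[s_i]$ with $[(l-1)/s,l/s]$. For the second assertion, take $Hs$ times
the $Q$-volumes of the cells.

For the first, let $\mu$ have total mass $h\leq H$, and let $\pi_i(l)\in[0,H]$ be the
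mass of the cells with $x_i=l$. Append to the $i$-th chain a greatest element
$\infty$, identified with $[s_i/s,1]$. Extending $\mu$ by zero preserves
$k$-positivity. For every $i$ and $l\in[s_i]$, put mass $H-\pi_i(l)$ on the cell whose
$i$-th coordinate is $l$ and whose other coordinates are $\infty$. Put mass $(d-1)h$
on $(\infty,\ldots,\infty)$.

The added masses are nonnegative and lie in new cells, so $k$-positivity and the old
cumulative values are preserved. Each old level of each coordinate now has mass
$H$, and the total is
\[
 h+\sum_i(s_iH-h)+(d-1)h=Hs.
\]
Divide by $Hs$ and apply Lemma~\ref{lem:mass}.
\end{proof}

\begin{theorem}[Complexity of the intermediate orders]\label{thm:main}
For every intermediate order function $\kappa$, the problem $\Int(\kappa)$ is
$\EXP$-complete, already for exact data. In particular, it has no polynomial-time
algorithm. This applies to every fixed order $k\geq2$ and to the order $d-1$.
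\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:ends}. Given a language in $\EXP$ and a word,
apply Proposition~\ref{prop:systems} to the complementary language. The resulting
system has a bounded solution if the word belongs to the given language, and no
solution otherwise.

Construct the encodings of types $(2,d_1)$ and $(d_2-1,d_2)$ from
Propositions~\ref{prop:two} and~\ref{prop:codim}. Let $d$ be the maximum of $d_1+d_2$
and a fixed threshold beyond which $2\leq\kappa(d)\leq d-1$, and put $k=\kappa(d)$.
If $k\geq d_2-1$, then Lemma~\ref{lem:lift} applies to the second encoding, since
$d-k\geq1$. Otherwise $d-k\geq d_1$, and it applies to the first. In both cases we
obtain an encoding of type $(k,d)$.

Lemma~\ref{lem:margins} turns this encoding into exact data that have a
$k$-increasing quasi-copula interpolant if and only if the word belongs to the
language. Every step takes polynomial time. Finally, $\mathsf P\neq\EXP$ by the time
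hierarchy theorem \cite{HS}.
\end{proof}

\subsection{The size of certificates}

Theorem~\ref{thm:main} does not by itself exclude short certificates that are hard
to find. We exclude them by a direct argument.

\begin{theorem}[Lower bounds for certificates]\label{thm:certificates}
Let $\kappa$ be an intermediate order function. For all sufficiently large $m$,
there are exact, quasi-copula compatible data of binary size polynomial in $m$, in
some dimension $d$, with the following properties for $k=\kappa(d)$. No
$k$-increasing quasi-copula interpolates the data, and every certificate
$R=\bigsqcup_{i=1}^N\lambda_iB_i$ satisfies
\[
 \sum_{i=1}^N\lambda_i\geq2^{2^{m-1}}
 \qquad\text{and}\qquad
 N\geq\frac{2^m}{m}.
\]
\end{theorem}

\begin{proof}
Apply the reduction from the proof of Theorem~\ref{thm:main} to the system of
Example~\ref{ex:counter} with $v_2=0$. The resulting data $(\bx_j,q_j)$ have no
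$k$-increasing interpolant. All their coordinates and values are multiples of
$1/Z$, where $Z=Hs$. Both $d$ and $\log Z$ are bounded by a polynomial in $m$.

Put $\eta=2^{-2^m}$, and apply the same reduction with $v_2=\eta$. By (E1), (E3), and
Lemma~\ref{lem:margins}, there is a $k$-increasing quasi-copula $Q$ with
\[
 |Q(\bx_j)-q_j|\leq\eta,\qquad j\in[n].
\]
Thus the inequalities \eqref{eq:compatible} hold up to an error of $2\eta$. Their two
sides are multiples of $1/Z$, and $2\eta<1/Z$ for large $m$, so they hold exactly.
The data are therefore compatible. Moreover, \eqref{eq:envelopes} gives
$A_E-\eta\leq Q\leq B_E+\eta$ on $\cD_E$.

Let $R$ be a certificate. The values of $A_E$ and $B_E$ are multiples of $1/Z$, and
$Q$ gives every $B_i$ nonnegative volume. Hence
\[
 -\frac1Z\geq L_k(R)\geq\sum_{\bz}m_R(\bz)Q(\bz)-\eta\sum_{\bz}|m_R(\bz)|
 \geq-\eta\,2^k\sum_i\lambda_i .
\]
It follows that $\sum_i\lambda_i\geq2^{2^m-k}/Z\geq2^{2^{m-1}}$ for large $m$.

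For the second bound, keep the boxes $B_1,\ldots,B_N$ and let their coefficients vary
over the standard simplex in $\mathbb R^N$. As in \cite[Theorem~5.4]{OVZ}, the signs
of the linear forms $\sum_i\lambda_im_{B_i}(\bz)$ divide the simplex into polytopes on
which $L_k$ is linear. So $L_k$ is negative at a vertex $\boldsymbol\lambda^*$ of one
of these polytopes.

This vertex is the unique solution of the equation $\sum_i\lambda_i=1$ together with
$N-1$ homogeneous equations with coefficients in $\{-1,0,1\}$. Let $\Delta$ be the
absolute value of the determinant of this system. By Hadamard's inequality,
$\Delta\leq N^{N/2}$. By Cramer's rule, $\Delta\boldsymbol\lambda^*$ is integral, so it
defines a certificate of total multiplicity $\Delta$. The first bound now gives
$N\log_2N\geq2^m$, and therefore $N\geq2^m/m$.
\end{proof}

\begin{remark}
Multiplicities of this size are never needed for copulas. For compatible exact data
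and $k=d$, the nonnegative cell masses satisfy polynomially many equations, one for
each data point and each marginal node. If these are infeasible, there is an integral
Farkas vector of polynomial binary size \cite[Chapter~10]{Sch}. Give each cell the sum
of the entries of this vector at the nodes above it. The resulting combination $R$ is
nonnegative, and $m_R$ is supported on data points, marginal nodes, and nodes with a
zero coordinate. Since $A_E=B_E$ at these nodes, $R$ is a certificate. Its
multiplicities have polynomially many digits.
\end{remark}

\section{Conclusion and outlook}

When the dimension is part of the input, the difficulty of finite interpolation does
not follow the inclusions between the classes of $k$-increasing quasi-copulas. Raising
the order from $1$ to $2$ turns a polynomial-time problem into an $\EXP$-complete one.
Lowering it from $d$ to $d-1$ does the same to an $\NP$-complete problem. For
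intermediate order functions, a method that generates the boxes of a certificate one
at a time may have to generate $2^m/m$ of them on data of size polynomial in $m$.

These are worst-case statements in growing dimension. For fixed $d$, the linear program
of \cite{OVZ} has polynomial size. Our reductions also depend on exact equalities, and
the data of Theorem~\ref{thm:certificates} become feasible after a doubly exponentially
small perturbation. We leave open the complexity of distinguishing feasible data from
data that remain infeasible under all perturbations of inverse polynomial size.

\begin{thebibliography}{99}

\bibitem{AMD}
J.~J. Arias-Garc\'ia, R.~Mesiar, and B.~De Baets,
\emph{The unwalked path between quasi-copulas and copulas: stepping stones in higher
dimensions}, Internat. J. Approx. Reason. \textbf{80} (2017), 89--99.

\bibitem{BK}
U.~Bhaskar and G.~Kumar,
\emph{Partial function extension with applications to learning and property testing},
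arXiv:1812.05821.

\bibitem{CKS}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer,
\emph{Alternation}, J. ACM \textbf{28} (1981), 114--133.

\bibitem{CMP}
J.~Cibulka, J.~Matou\v{s}ek, and P.~Pat\'ak,
\emph{Three-monotone interpolation}, Discrete Comput. Geom. \textbf{54} (2015), 3--21;
arXiv:1404.4731.

\bibitem{DDFU}
B.~De Baets, H.~De Meyer, J.~Fern\'andez-S\'anchez, and M.~\'Ubeda-Flores,
\emph{On the existence of a trivariate copula with given values of a trivariate
quasi-copula at several points}, Fuzzy Sets and Systems \textbf{228} (2013), 3--14.

\bibitem{DO}
J.~A. De Loera and S.~Onn,
\emph{All linear and integer programs are slim 3-way transportation programs},
SIAM J. Optim. \textbf{17} (2006), 806--821.

\bibitem{DLR}
D.~Dobkin, R.~J. Lipton, and S.~Reiss,
\emph{Linear programming is log-space hard for P},
Inform. Process. Lett. \textbf{8} (1979), 96--97.

\bibitem{HS}
J.~Hartmanis and R.~E. Stearns,
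\emph{On the computational complexity of algorithms},
Trans. Amer. Math. Soc. \textbf{117} (1965), 285--306.

\bibitem{KKM}
E.~P. Klement, D.~Kokol Bukov\v{s}ek, B.~Moj\v{s}kerc, M.~Omladi\v{c},
S.~Saminger-Platz, and N.~Stopar,
\emph{Coherence and avoidance of sure loss for standardized functions and semicopulas},
Internat. J. Approx. Reason. \textbf{165} (2024), 109089.

\bibitem{LP}
T.~Lux and A.~Papapantoleon,
\emph{Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free
finance}, Ann. Appl. Probab. \textbf{27} (2017), 3633--3671.

\bibitem{OS20}
M.~Omladi\v{c} and N.~Stopar,
\emph{Final solution to the problem of relating a true copula to an imprecise copula},
Fuzzy Sets and Systems \textbf{393} (2020), 96--112.

\bibitem{OS22}
M.~Omladi\v{c} and N.~Stopar,
\emph{Multivariate imprecise Sklar type theorems},
Fuzzy Sets and Systems \textbf{428} (2022), 80--101.

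\bibitem{OVZ}
M.~Omladi\v{c}, M.~Vuk, and A.~Zalar,
\emph{A linear programming approach to finite copula interpolation},
arXiv preprint, November 2026.

\bibitem{PY}
D.~Palit and Y.~Yoshida,
\emph{Submodularity is barely testable}, arXiv:2611.02374.

\bibitem{Pit}
I.~Pitowsky,
\emph{Correlation polytopes: their geometry and complexity},
Math. Programming \textbf{50} (1991), 395--414.

\bibitem{Sch}
A.~Schrijver,
\emph{Theory of Linear and Integer Programming}, Wiley, Chichester, 1986.

\bibitem{SV}
C.~Seshadhri and J.~Vondr\'ak,
\emph{Is submodularity testable?}, Algorithmica \textbf{69} (2014), 1--25.

\end{thebibliography}

\end{document}
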